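\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Lo}{{\mathcal L}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}
\DeclareMathOperator{\arsinh}{arsinh}
\begin{document}

\title{The worst-case cost of non-linear wealth dynamics\\ in mean-variance portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper studies how far the maximal Sharpe ratio $\rho$ can fall when long and short positions earn different return rates. The model is that of Ji, Jin and Shi, with a Brownian filtration, a deterministic interest rate and bounded random coefficients. Let $\Theta$ bound the market price of risk of a reference linear market, let $\kappa$ bound the friction in the same units, and let $T$ be the horizon. The loss is the decrease of $\log(1+\rho^2)$ caused by the friction. Over complete markets, the worst loss is $T[\Theta^2-((\Theta-(1+\sqrt2)\kappa)^+)^2]$, up to an error of at most $5(\Theta^2T)^{1/3}$. When incomplete markets are allowed, the worst loss $\Lo$ satisfies
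\[
2\sinh(\Lo/4)\sim\frac{\kappa}{\Theta}\,e^{\Theta^2T/4}\qquad\text{as }\kappa/\Theta\to0\text{ and }\Theta^2T\to\infty .
\]
Thus an exponentially small friction can flatten the efficient frontier. For every sufficiently small short selling fee $\kappa$ and every sufficiently long horizon, we construct a one-stock market whose Sharpe ratio is $\frac{\kappa}{2\Theta}e^{\Theta^2T/2}$ without the fee and at most $\Theta/\kappa$ with it.

\textbf{Key words}. mean-variance portfolio selection; non-linear wealth dynamic; Riccati equation; Sharpe ratio; incomplete market

\textbf{Mathematics Subject Classification (2020)} 60H10 91G10 93E20

\section{Introduction}

In the mean-variance problem of Markowitz \cite{Ma}, an investor looks for the least risky way to reach a given expected terminal wealth. Continuous time versions were solved by Zhou and Li \cite{ZL} for deterministic coefficients, by Lim \cite{Lim} for incomplete markets with random coefficients, and by Hu and Zhou \cite{HZ} under cone constraints; see \v{C}ern\'y and Kallsen \cite{CK} for the general theory. If the interest rate is deterministic, the efficient frontier is a half-line in the plane of standard deviation and mean. Its slope is the maximal Sharpe ratio.

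Short selling costs \cite{JK}, taxes and price pressure make the drift of the wealth non-linear in the portfolio. Ji and Shi \cite{JS} treated such dynamics with deterministic coefficients. The work closest to ours is that of Ji, Jin and Shi \cite{JJS}, who allowed random coefficients and incomplete markets. They found the frontier by means of a generalized stochastic Riccati equation, and showed that it is the frontier of a linear market whose excess return lies between the long and the short rate. When these two rates are close, the equivalent market has almost the same coefficients as the frictionless one. One would like to conclude that the two frontiers are close as well.

It is well known that frictions lower the volatility required of a pricing kernel; see He and Modest \cite{HM} and Luttmer \cite{Lu}. The continuity of optimal investment problems with respect to the market price of risk was studied by Larsen and \v{Z}itkovi\'c \cite{LZ} and by Mocha and Westray \cite{MW}. Derivatives and expansions were computed by Backhoff and Silva \cite{BS}, Larsen et al.\ \cite{LMZ}, and Mostovyi and S\^irbu \cite{MS}. These results concern perturbations of a fixed model. To our knowledge, the worst case over all models with given bounds on the coefficients has not been determined.

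In this paper, we prove lower bounds for the Sharpe ratio of the non-linear market, and construct examples which show that they are asymptotically sharp. In a complete market, random coefficients can do as much harm as multiplying the friction by $1+\sqrt2$, and no more. In particular, a friction $\kappa$ much smaller than $1/(\Theta T)$ is harmless. In incomplete markets the critical size drops to $\Theta e^{-\Theta^2T/4}$. For small $\kappa/\Theta$ and large $\Theta^2T$ we find the worst loss below, at and above this size, including the leading constant. One stock and two Brownian motions suffice for the examples.

The reason is the following. When future investment opportunities are uncertain, the quantity $1+\rho^2$ is averaged arithmetically over news that can be hedged, and harmonically over news that cannot. A market which alternates between the two kinds of news makes the efficient investor renew a hedge a great many times. This happens only in rare scenarios, but these scenarios determine the variance, and the friction is paid at every renewal.

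Our lower bound uses a function of the frictionless Riccati solution which is a subsolution in all admissible markets at once. Looking for such a function is the idea of the Bellman function method; see Nazarov et al.\ \cite{NTV}. The same function tells us how to build the examples.

The rest of the paper is arranged in six sections. Section 2 states the problem and our plan. Section 3 contains a comparison principle. Complete markets are treated in Section 4 and general markets in Section 5. In Section 6 we verify that the general bound is sharp and obtain the main result, Theorem \ref{main}. Section 7 concludes.

\section{Formulation of the problem}

Let $W$ be an $n$-dimensional Brownian motion with its augmented natural filtration. There are $m\le n$ stocks, and the wealth under a square integrable predictable portfolio $\pi$ obeys
\begin{equation}\label{wealth}
dX_t=\big(r_tX_t+(\pi_t^+)'\underline\mu_t-(\pi_t^-)'\bar\mu_t\big)dt+\pi_t'\sigma_tdW_t,\qquad X_0=x .
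\end{equation}
We keep the standing assumptions of \cite{JJS}.

\begin{assumption}\label{a1}
The rate $r$ is deterministic and bounded. The processes $\underline\mu\le\bar\mu$ and $\sigma$ are bounded and predictable, and $\sigma\sigma'$ is uniformly positive definite.
\end{assumption}

Let $\mathcal B$ be the set of predictable $v$ with $\underline\mu\le v\le\bar\mu$ componentwise. Each $v\in\mathcal B$ defines a linear market, in which the drift of the wealth is $rX+\pi'v$. Put
\[
\theta^v=\sigma'(\sigma\sigma')^{-1}v,\qquad \Pi=\sigma'(\sigma\sigma')^{-1}\sigma,\qquad
F^v(z)=|\theta^v-\Pi z|^2-\tfrac12|z|^2 .
\]
Here $\Pi$ is an orthogonal projection and $\Pi\theta^v=\theta^v$. The quadratic backward equation
\begin{equation}\label{bsde}
dY^v_t=-F^v_t(Z^v_t)dt+(Z^v_t)'dW_t,\qquad Y^v_T=0,
\end{equation}
has a unique solution with $Y^v$ bounded (see \cite{Ko} and Proposition \ref{comp} below). The process $\exp(2\int_t^Tr_sds-Y^v_t)$ solves the Riccati equation of the linear market $v$, and the maximal Sharpe ratio $\rho_v$ of that market is given by $1+\rho_v^2=e^{Y_0^v}$.

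We use the following result of \cite[Section 6]{JJS}. Whenever the mean-variance problem for \eqref{wealth} is feasible, its efficient frontier is
$\E X_T=xe^{\int_0^Tr_sds}+\rho\sqrt{\mathrm{Var}(X_T)}$, where
\begin{equation}\label{link}
\log(1+\rho^2)=\min_{v\in\mathcal B}Y_0^v .
\end{equation}
We take \eqref{link} as the definition of $\rho\ge0$ in all cases.

Fix a reference drift $\mu\in\mathcal B$, which describes the market without friction, and numbers $\Theta,\kappa>0$.

\begin{assumption}\label{a2}
$|\theta^\mu|\le\Theta$, and $|\theta^v-\theta^\mu|\le\kappa$ for every $v\in\mathcal B$.
\end{assumption}

Our examples belong to two of the models discussed in \cite{JJS}.

\begin{example}[A tax]\label{tax}
$m=n=1$, $\sigma=1$, $\mu\in\{0,\Theta\}$, $\bar\mu=\mu$ and $\underline\mu=(1-\kappa/\Theta)\mu$, where $\kappa<\Theta$.
\end{example}

\begin{example}[A constant short selling fee]\label{fee}
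$m=1$, $n=2$, $\sigma=(1,0)$, $\mu\in\{0,\Theta\}$, $\underline\mu=\mu$ and $\bar\mu=\mu+\kappa$.
\end{example}

The loss caused by the friction is
\[
\ell=\log\frac{1+\rho_\mu^2}{1+\rho^2}=\max_{v\in\mathcal B}\,(Y_0^\mu-Y_0^v)\ge0 .
\]
An upper bound for $\ell$ is a lower bound for $\rho$. Our problem is to evaluate
\begin{equation}\label{problem}
\Lo=\sup\{\ell:\ m\le n\},\qquad \Lo_c=\sup\{\ell:\ m=n\},
\end{equation}
where $\Theta,\kappa,T$ are fixed and the suprema run over all dimensions and coefficients satisfying Assumptions \ref{a1} and \ref{a2}. For comparison, suppose that all coefficients are deterministic. Then the minimum in \eqref{link} is $\int_0^T\min_v|\theta_t^v|^2dt$, so the worst loss is
\begin{equation}\label{det}
T\big[\Theta^2-((\Theta-\kappa)^+)^2\big].
\end{equation}

By Brownian scaling, $\Lo$ and $\Lo_c$ depend only on $\kappa/\Theta$ and $\Theta^2T$. We therefore take $\Theta=1$ in all proofs. Write
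\[
\delta=\frac\kappa\Theta\,e^{\Theta^2T/4}.
\]
We solve \eqref{problem} in three steps.
\begin{itemize}
\item Step 1: Find conditions under which a function of time and $Y^\mu$ lies below or above $Y^v$.
\item Step 2: Exhibit a function which lies below $Y^v$ in every admissible market.
\item Step 3: Construct a market in which the resulting bound is nearly attained.
\end{itemize}

\section{Comparison}

For an It\^o process $dU=b\,dt+\zeta'dW$, define $\D^vU=b+F^v(\zeta)$. Thus $\D^vY^v=0$. The next statement follows from the usual linearization argument, as in Hu et al.\ \cite{HIM}.

\begin{proposition}\label{comp}
Let $U$ be a bounded It\^o process. If $\D^vU\ge0$ and $U_T\le0$, then $U\le Y^v$. If $\D^vU\le0$ and $U_T\ge0$, then $U\ge Y^v$.
\end{proposition}

\pf
We have $|F^v(z)|\le C+2|z|^2$. In the first case the drift of $e^{5U}$ is therefore at least $5e^{5U}(\frac12|\zeta|^2-C)$. Since $U$ is bounded, localization shows that $\int\zeta'dW$ is a BMO martingale. In the second case use $e^{-5U}$. The same holds for $\int (Z^v)'dW$.

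Write $F^v(\zeta)-F^v(Z^v)=\alpha'(\zeta-Z^v)$ with $|\alpha|\le C(1+|\zeta|+|Z^v|)$. Then
\[
d(U-Y^v)=\D^vU\,dt+(\zeta-Z^v)'(dW-\alpha\,dt).
\]
The stochastic exponential of the BMO martingale $\int\alpha'dW$ is a uniformly integrable martingale \cite{Ka}. Under the corresponding probability, the bounded process $U-Y^v$ is a submartingale in the first case and a supermartingale in the second.
\eof

Taking $U=0$ and $U=\Theta^2(T-t)$, we get
\begin{equation}\label{apriori}
Y^v\ge0\quad(v\in\mathcal B),\qquad Y^\mu_t\le\Theta^2(T-t).
\end{equation}

For a smooth function $g(\tau,w)>0$ with $g_w>0$, set
\[
q=\frac{wg_w}{g},\qquad \chi=\frac{wg_{ww}}{g_w}.
\]
Let $d\tau=-dt$, let $w$ be a positive constant multiple of $e^{Y^\mu}$, and let $U=\log g(\tau,w)$. The first two derivatives of $\log g$ with respect to $\log w$ are $q$ and $q(1+\chi-q)$. With $Z=Z^\mu$, It\^o's formula gives
\begin{align}
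\D^vU&=-\frac{g_\tau}g-qF^\mu(Z)+\frac q2(1+\chi-q)|Z|^2+F^v(qZ)\nonumber\\
&=-\frac{g_\tau}g+|\theta^v|^2-q|\theta^\mu|^2-2q(\theta^v-\theta^\mu)'\Pi Z+\frac{q\chi}2|\Pi Z|^2+\frac q2(\chi+2-2q)|Z-\Pi Z|^2 .\label{ito}
\end{align}
Suppose that $\chi>0$, and that either $m=n$ or $\chi\ge2(q-1)$. Then the last term is nonnegative, and minimizing over $\Pi Z$ yields
\begin{equation}\label{key}
\D^vU\ge-\frac{g_\tau}g-\big(q|\theta^\mu|^2-|\theta^v|^2\big)-\frac{2\kappa^2q}\chi .
\end{equation}
The extra condition $\chi\ge2(q-1)$ is what separates incomplete markets from complete ones.

\section{Solution for complete markets}

\begin{theorem}\label{complete}
Put $A=T\big[\Theta^2-\big((\Theta-(1+\sqrt2)\kappa)^+\big)^2\big]$. For all $\Theta,\kappa,T>0$,
\[
A-5(\Theta^2T)^{1/3}\le\Lo_c\le A .
\]
\end{theorem}

\pf
Let $d=1-(1+\sqrt2)\kappa$.

(1) We first prove the upper bound. If $d\le0$, it follows from \eqref{apriori}. If $d>0$, take $\tau=T-t$, $w=e^{Y^\mu}$ and $g=w^qe^{-c\tau}$, where
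\[
q=\frac{1-\kappa}d>1,\qquad c=q-(1-\kappa)^2+\frac{2\kappa^2q}{q-1}=q(1-d^2).
\]
Then $\chi=q-1$. Since $qy^2-((y-\kappa)^+)^2$ increases in $y\ge0$, we have $q|\theta^\mu|^2-|\theta^v|^2\le q-(1-\kappa)^2$. Hence $\D^vU\ge0$ by \eqref{key}. Proposition \ref{comp} and \eqref{apriori} give $qY_0^\mu-cT\le Y_0^v\le qY_0^v$, so $\ell\le(1-d^2)T$.

(2) For the lower bound we may assume $d\ge0$, because $\Lo_c$ is nondecreasing in $\kappa$. Set
\[
\lambda=(2+\sqrt2)(1-\kappa),\qquad \widetilde W_t=W_t+\lambda t,\qquad S=T\wedge\inf\{t:|\widetilde W_t|=T^{1/3}\},
\]
and take Example \ref{tax} with $\mu=\mathbf 1_{[0,S]}$. For $v=u\mu$ with $u\in\{1-\kappa,1\}$, let $N$ be the stochastic exponential of $-\int v\,dW$. By It\^o's formula, $N^2e^{Y^v}$ is a bounded martingale. Let $\widetilde{\mathbb P}$ be the probability under which $\widetilde W$ is a Brownian motion. Then
\[
e^{Y_0^v}=\E N_S^2=\widetilde\E\exp\Big\{(\lambda-2u)\widetilde W_S+\big(u^2-\tfrac12(\lambda-2u)^2\big)S\Big\}.
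\]
For $u=1-\kappa$ we have $\lambda-2u=\sqrt2u$, and so $Y_0^{\underline\mu}\le\sqrt2T^{1/3}$. For $u=1$ we have $\lambda-2=\sqrt2d$, and so
\[
Y_0^\mu\ge(1-d^2)T-\sqrt2T^{1/3}+\log\widetilde{\mathbb P}(S=T).
\]
Stopping the $\widetilde{\mathbb P}$-martingale $\exp(\pi^2t/(8T^{2/3}))\cos(\pi\widetilde W_t/(2T^{1/3}))$ at $S$ shows that $\widetilde{\mathbb P}(S=T)\ge\exp(-\pi^2T^{1/3}/8)$. As $2\sqrt2+\pi^2/8<5$, the proof is complete.
\eof

\begin{remark}
The number $A$ is \eqref{det} with $\kappa$ replaced by $(1+\sqrt2)\kappa$. Part (1) can also be derived from H\"older's inequality, in the manner of the $L^p$ criteria for stochastic exponentials in \cite{Ka}.
\end{remark}

\section{Solution for general markets}\label{general}

A power $w^q$ with $q>1$ violates $\chi\ge2(q-1)$, so a different function is needed. Fix $\beta\in(0,1]$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $\beta$. The parameter $k\in(0,1)$ is smaller than a constant depending only on $\beta$, and a dot denotes $d/d\tau$.

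For $\tau\ge2\beta$ define
\begin{gather*}
a=\arsinh\big(\tfrac k2e^{\tau/4}\big),\qquad R=e^{4a},\qquad w_*=e^{\tau/2+2a},\qquad g_*=e^{\tau/2-2a},\\
h=\sqrt{k^2+4e^{-\tau/2}},\qquad \gamma=k/h,\qquad \varepsilon=kh .
\end{gather*}
Since $2e^{-\tau/4}\sinh a=k$ and $2e^{-\tau/4}\cosh a=h$, we have
\begin{equation}\label{ident}
w_*=Rg_*,\quad w_*g_*=e^\tau,\quad R-1=\varepsilon w_*,\quad g_*=\frac4{(h+k)^2},\quad \dot R=\gamma R,\quad \dot\varepsilon=-\gamma e^{-\tau/2}.
\end{equation}
Also $k<h<3$, $2e^{-\tau/4}\le h\le k+2e^{-\tau/4}$ and $0<\dot w_*\le w_*$. Errors will be measured in terms of $h$, and we shall often use $k=\gamma h$ and $\varepsilon=\gamma h^2$.

Let $\nu=w_*/(w_*-1)$. As $w_*\ge e^{\tau/2}\ge e^\beta$, we have $1<\nu=1+O(e^{-\tau/2})$ and $0\le-\dot\nu=O(e^{-\tau/2})$. For small $k$ we have $\varepsilon\nu\le\frac12$. Then $w_*-R=(w_*-1)(1-\varepsilon\nu)>0$, so that $g_*>1$ and $w_*<e^\tau$. Put $\eta=\varepsilon(1+\nu)/(1-\varepsilon\nu)$. It follows that
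\begin{equation}\label{eta}
\frac{w_*-1}{g_*-1}=R\,\frac{1+\eta}{1+\varepsilon},\qquad 2\varepsilon\le\eta=2\varepsilon(1+O(h)),\qquad 0\le-\dot\eta=O(\gamma e^{-\tau/2}).
\end{equation}
With $s=(w-1)/(w_*-1)$, our function is
\begin{equation}\label{defg}
g(\tau,w)=
\begin{cases}
1+(g_*-1)s^{1+\eta}, & 1\le w\le w_*,\\[1mm]
\big[(1+\varepsilon)R/w-(R-1)e^{-\tau}\big]^{-1}, & w_*\le w\le e^\tau .
\end{cases}
\end{equation}

\begin{proposition}\label{gprop}
The function $g$ has the following properties.

\noindent(i) On the first branch, for $w>1$,
\begin{gather*}
q=\Big(1-\frac1g\Big)\frac{(1+\eta)w}{w-1}\le1+\varepsilon,\qquad
\frac{2k^2q}\chi=\Big(1-\frac1g\Big)\gamma\,(1+O(h)),\\
-\frac{g_\tau}g=\Big(1-\frac1g\Big)\big[\gamma(1+O(h))-\dot\eta\log s\big].
\end{gather*}
(ii) On the second branch,
\begin{gather*}
q=1+\frac{\varepsilon g}{g_*}\le\frac1{1-we^{-\tau}},\qquad
\frac{2k^2q}\chi=k^2+\frac{\gamma g_*}g,\\
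-\frac{g_\tau}g=q-1+\gamma(1-ge^{-\tau})+\frac{q\dot\varepsilon}{1+\varepsilon}.
\end{gather*}
(iii) $g$ is $C^1$ across $w=w_*$. On both branches, for $w>1$, we have $\chi>0$ and $\chi\ge2(q-1)$. Moreover, $g\le w\le e^{2k}Rg$.
\end{proposition}

\pf
On the first branch, differentiation gives the formula for $q$ and $\chi=\eta w/(w-1)\ge2\varepsilon$. By \eqref{eta}, $q=1+\varepsilon$ at $w_*$. The function $wg_w-(1+\varepsilon)g$ has derivative $(\chi-\varepsilon)g_w>0$ and vanishes at $w_*$. Hence $q\le1+\varepsilon$ and $\chi\ge2(q-1)$. Next, $q/\chi=(1-1/g)(1+\eta)/\eta$, and the second formula follows from \eqref{eta} and $k^2/\varepsilon=\gamma$. Finally,
\[
-\frac{g_\tau}g=\Big(1-\frac1g\Big)\Big[\frac d{d\tau}\log\frac{w_*-1}{g_*-1}+\frac{\eta\dot w_*}{w_*-1}-\dot\eta\log s\Big].
\]
By \eqref{ident} and \eqref{eta}, the first term in the bracket is $\gamma+O(\gamma e^{-\tau/2})$, and the second is $O(\varepsilon)=O(\gamma h)$. This proves (i).

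On the second branch, \eqref{ident} gives $g(\tau,w_*)=g_*$ and
\[
q=\frac{(1+\varepsilon)Rg}w=1+(R-1)e^{-\tau}g=1+\frac{\varepsilon g}{g_*},\qquad \chi=2(q-1).
\]
In particular $(q-1)/q\le we^{-\tau}$, and the formula for $2k^2q/\chi$ follows. Further,
\[
-\frac{g_\tau}g=g\,\partial_\tau\frac1g=q\Big(\gamma+\frac{\dot\varepsilon}{1+\varepsilon}\Big)-\gamma Re^{-\tau}g+q-1 ,
\]
and $Re^{-\tau}g=q-1+ge^{-\tau}$. This proves (ii).

The branches have the same value and the same $q$ along $w=w_*(\tau)$, so $g$ is $C^1$ there. We have $g\le w$ on the first branch because $g_*\le w_*$ and $s\le1$, and on the second because $e^{-\tau}\le1/w$. It remains to bound $w/g$. If $w\le R$, then $w/g\le R$. If $w\ge w_*$, then $w/g=(1+\varepsilon)R/q\le R$. If $R\le w\le w_*$, then $q\le1+\varepsilon$ gives
\[
w/g\le R(w_*/w)^\varepsilon\le Rg_*^\varepsilon,
\]
and $\varepsilon\log g_*\le kh\log(4/h^2)\le2k$.
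\eof

\begin{theorem}\label{upper}
For each $\beta\in(0,1]$ there are $\kappa_\beta,C_\beta>0$ with the following property. If $\kappa/\Theta\le\kappa_\beta$, then for every $T>0$ and every market satisfying Assumptions \ref{a1} and \ref{a2},
\[
\ell\le4\arsinh\big(e^\beta\delta/2\big)+C_\beta\,\kappa/\Theta .
\]
\end{theorem}

\pf
Fix $v\in\mathcal B$ and take
\[
k=e^{\beta/2}\kappa,\qquad \tau=T-t+2\beta,\qquad w=e^{Y_t^\mu+\beta},\qquad U=\log g(\tau,w).
\]
By \eqref{apriori}, $e^\beta\le w\le e^{\tau-\beta}$. Near the curve $w=w_*(\tau)$, the function $g$ equals its first branch plus $((w-w_*)^+)^2$ times a smooth function. So It\^o's formula applies, and \eqref{key} holds, with the first branch used when $w=w_*$. Note also that $|\theta^\mu|^2-|\theta^v|^2\le2\kappa$.

Suppose first that $w\le w_*$. Since $w\ge e^\beta$, we have $q=O(1-1/g)$ and $|\log s|\le\tau+C$. The latter bound and \eqref{eta} give $\dot\eta\log s=O(\gamma h)$. Considering $q\le1$ and $1<q\le1+\varepsilon$ separately, we find
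\[
q|\theta^\mu|^2-|\theta^v|^2\le q(2\kappa+\varepsilon)\le C(1-1/g)\gamma h .
\]
As $\kappa^2=e^{-\beta}k^2$, inequality \eqref{key} and Proposition \ref{gprop}(i) yield
\begin{equation}\label{low}
\D^vU\ge(1-1/g)\,\gamma\,(1-e^{-\beta}-Ch).
\end{equation}

Suppose next that $w>w_*$. Then $1<q\le(1-e^{-\beta})^{-1}$ and $q|\theta^\mu|^2-|\theta^v|^2\le q-1+2\kappa$. By \eqref{key} and Proposition \ref{gprop}(ii),
\[
\D^vU\ge\gamma\big(1-ge^{-\tau}-e^{-\beta}g_*/g-Ch\big).
\]
Here $g_*\le g\le e^{\tau-\beta}$. The expression $1-ge^{-\tau}-e^{-\beta}g_*/g$ is concave in $g$ and equals $1-e^{-\beta}-1/w_*$ at both ends of this interval. Since $1/w_*\le h$,
\begin{equation}\label{high}
\D^vU\ge\gamma\,(1-e^{-\beta}-Ch).
\end{equation}

By \eqref{low} and \eqref{high}, we always have $\D^vU\ge-C\gamma h=-Ck$. Since $h\le k+2e^{-\tau/4}$ and $k$ is small, there is also a number $\tau_1$, depending only on $\beta$, such that $\D^vU\ge0$ when $\tau\ge\tau_1$. Therefore the bounded process
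\[
V_t=U_t-\beta-Ck\min(T-t,\tau_1)
\]
satisfies $\D^vV\ge0$. As $g\le w$, we have $V_T\le0$. Propositions \ref{comp} and \ref{gprop}(iii) give
\[
Y_0^v\ge V_0\ge Y_0^\mu-\log R(T+2\beta)-2k-Ck\tau_1 .
\]
Finally, $\log R(T+2\beta)=4\arsinh(e^\beta\delta/2)$.
\eof

\section{Verification of sharpness}

We now construct a market in which $Z^\mu$ minimizes the right-hand side of \eqref{ito} on the first branch of $g$. The second branch is crossed only through news which cannot be hedged.

\begin{theorem}\label{lower}
For each $\beta\in(0,1]$ there are $\kappa_\beta,C_\beta>0$ with the following property. If $\kappa/\Theta\le\kappa_\beta$, then for every $T>0$ there is a market as in Example \ref{fee} with
\[
\ell\ge4\arsinh\big(e^{-\beta}\delta/2\big)-C_\beta\,\kappa/\Theta .
\]
\end{theorem}

\pf
We use the notation of Section \ref{general}, now with $k=e^{-\beta/2}\kappa$. Choose $\tau_0\ge2\beta$ large and $\kappa_\beta$ small, both depending only on $\beta$, so that $h$ is as small as required below for all $\tau\ge\tau_0$. In particular, since $g_*\ge h^{-2}$, we may assume
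\begin{equation}\label{gstar}
g_*\ge4,\qquad 1+1/g_*<e^\beta\qquad(\tau\ge\tau_0).
\end{equation}
If $T-2\beta\le\tau_0$, then $\delta=O(\kappa)$ and the assertion follows from $\ell\ge0$. So let $T-2\beta>\tau_0$. Put
\[
\Gamma=\max\{e^{2k}R(\tau_0),\,(1-2k)^{-1}\},\qquad\text{so that }\log\Gamma=O(\kappa).
\]

\emph{Step 1: An inequality at $w_*$.} Let $b=e^{-\tau-\beta}$, and for $1<w\le w_*$ set
\[
H(\tau,w)=\frac{1/(\Gamma g)-b}{1/w-b}.
\]
The denominator is positive, and $H_w$ has the sign of $1-b\Gamma g-q(1-bw)$. At $w=w_*$, by \eqref{ident} and \eqref{gstar}, this number is at most
\[
1-bg_*-(1+\varepsilon)(1-bw_*)=\varepsilon\big(e^{-\beta}(1+1/g_*)-1\big)<0 .
\]
By continuity and compactness there is $\iota\in(0,1)$, which may depend on $\kappa$ and $T$, such that
\begin{equation}\label{H}
H(\tau,w_*)\le H(\tau,w_*-\iota),\qquad \tau_0\le\tau\le T-2\beta .
\end{equation}

\emph{Step 2: The market.} We construct a continuous adapted process $(\tau,w)$, starting from $\tau=T-2\beta$ and $w=w_*(T-2\beta)$. Its motion is interrupted by coin tosses. The $j$th toss lasts $2^{-j}\beta$ units of time, during which $\tau$ is frozen.

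A $W^i$-toss sends $w$ to one of two values, according to whether the increment of $W^i$ during the toss exceeds a threshold. In a $W^1$-toss, $w$ is the conditional expectation of its final value. In a $W^2$-toss, $1/w$ is the conditional expectation of its final value. The threshold is chosen so that this expectation starts from the current value. Recall that $s=(w-1)/(w_*-1)$. The rules are as follows.
\begin{itemize}
\item[(a)] While $k/g_*<s<1$, let $d\tau=-dt$ and $dw=(2\kappa/\eta)(w-1)\,dW^1$. Go to (d) as soon as $\tau=\tau_0$.
\item[(b)] When $s=1$, a $W^2$-toss sends $w$ either to $w_*-\iota$, and we return to (a), or to $e^{\tau+\beta}$, and we go to (d).
\item[(c)] When $s=k/g_*$, a $W^1$-toss sends $w$ either to the point where $s=\frac12$, and we return to (a), or to $1$, and we go to (d).
\item[(d)] Let $\mu=1$ and $d\log w=-dt$ until $w=1$. Afterwards $w$ stays at $1$.
\end{itemize}
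At all other times $\mu=0$. We take the market of Example \ref{fee} with this $\mu$.

Each phase (a) starts at a distance from both barriers which is bounded below by a positive constant. The volatility in that phase is bounded and the barriers are Lipschitz in $\tau$. So, with conditional probability at least $\frac12$, the phase lasts a fixed positive time or reaches $\tau_0$. Hence there are only finitely many tosses almost surely. Phase (d) starts no later than $(T-2\beta-\tau)+\beta$, with $\log w\le\tau+\beta$. Thus $w_T=1$.

When the drift of the stock is zero, the driver in \eqref{bsde} is $\frac12z_1^2-\frac12z_2^2$. In that case the equation is satisfied by $\log M$ for a positive martingale $M$ driven by $W^1$, and by $-\log M$ for a positive martingale $M$ driven by $W^2$. So $\D^\mu\log w=0$ in (a), (b) and (c), and clearly also in (d). Since $0\le\log w\le T$, Proposition \ref{comp} shows that $Y^\mu=\log w$.

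\emph{Step 3: A supersolution.} Let $v=\kappa$ in phase (a), and $v=\mu$ otherwise. Then $v\in\mathcal B$. We construct a bounded It\^o process $U$ with $\D^vU\le0$ and $U_T\ge0$. Set $U=\log(\Gamma g(\tau,w))$ at time $0$ and throughout each phase (a), including its endpoints. At the end of a toss which leads to (d), set $U=\log w$.

In phase (a) we have $\theta^\mu=0$, $\theta^v=(\kappa,0)'$ and $Z^\mu=(2\kappa/\chi,0)'$. We use \eqref{ito} and Proposition \ref{gprop}(i), together with $\dot\eta\log s\ge0$ and $\kappa^2=e^\beta k^2$, to get
\[
\D^vU=-\frac{g_\tau}g+\kappa^2-\frac{2\kappa^2q}\chi\le\Big(1-\frac1g\Big)\gamma\,(1-e^\beta+Ch)+\kappa^2 .
\]
In this phase $s\ge k/g_*\ge k^3$. As $\eta=O(k)$, we have $s^\eta\ge\frac12$ for small $k$. Hence $g-1\ge k/4$ and $1-1/g\ge k/5$. It follows that $\kappa^2\le C(1-1/g)\gamma h$, and so $\D^vU\le0$ because $h$ is small.

Consider a toss, and let $U^-$ and $U^+$ be the values prescribed at its start and at its end. Expectations are conditional on the past at the start of the toss. In (c), the probability of returning to (a) is $2k/g_*$. Therefore
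\[
\E e^{U^+}\le1+\frac{2k}{g_*}\Gamma g_*\le\Gamma\le e^{U^-}.
\]
In (b), the probability $p$ of returning to (a) satisfies $1/w_*-b=p\,(1/(w_*-\iota)-b)$. So \eqref{H} gives
\[
\E e^{-U^+}-b=\Big(\frac1{w_*}-b\Big)H(\tau,w_*-\iota)\ge\Big(\frac1{w_*}-b\Big)H(\tau,w_*)=e^{-U^-}-b .
\]
During the toss, consider the process $\log\E[e^{U^+}|\mathcal F_t]$ in case (c), and $-\log\E[e^{-U^+}|\mathcal F_t]$ in case (b). It is annihilated by $\D^v$, it ends at $U^+$, and by the last two displays it starts at or below $U^-$. Define $U$ by adding to it the affine function of time which decreases from this initial gap to zero. Then $U$ is continuous and $\D^vU\le0$ during the toss.

At the start of (d) we have $U\ge\log w$. This is an equality after a toss. If instead $\tau$ has reached $\tau_0$, it follows from Proposition \ref{gprop}(iii) and the choice of $\Gamma$. From then on let $dU=d\log w$, so that $\D^vU=0$ and $U_T\ge0$.

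\emph{Step 4: Conclusion.} By \eqref{link} and Proposition \ref{comp},
\[
1+\rho_\mu^2=w_*(T-2\beta),\qquad 1+\rho^2\le e^{Y_0^v}\le\Gamma g_*(T-2\beta).
\]
Thus $\ell\ge\log R(T-2\beta)-\log\Gamma$, and $\log R(T-2\beta)=4\arsinh(e^{-\beta}\delta/2)$.
\eof

Theorems \ref{upper} and \ref{lower} together solve problem \eqref{problem} for small frictions.

\begin{theorem}\label{main}
Let $\delta=(\kappa/\Theta)e^{\Theta^2T/4}$. For each $\beta\in(0,1]$ there are $\kappa_\beta,C_\beta>0$ such that, for $\kappa/\Theta\le\kappa_\beta$ and all $T>0$,
\[
4\arsinh\frac{e^{-\beta}\delta}2-C_\beta\frac\kappa\Theta\ \le\ \Lo\ \le\ 4\arsinh\frac{e^{\beta}\delta}2+C_\beta\frac\kappa\Theta .
\]
Consequently, along any sequence of parameters with $\kappa/\Theta\to0$, we have $\Lo\to0$ if and only if $\delta\to0$. If in addition $\Theta^2T\to\infty$, then
\[
\frac{2\sinh(\Lo/4)}{\delta}\to1 .
\]
\end{theorem}

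\pf
Only the last assertion needs an argument. For $y\ge0$ and $|c|\le1$, we have $|\sinh(y+c)-\sinh y|\le2|c|(1+\sinh y)$. Hence
\[
e^{-\beta}\delta-C\kappa(1+\delta)\le2\sinh(\Lo/4)\le e^\beta\delta+C\kappa(1+\delta).
\]
Divide by $\delta$ and use $\kappa\to0$ and $\kappa/\delta=e^{-T/4}\to0$. Then let $\beta\downarrow0$.
\eof

The collapse of the frontier is not confined to markets whose Sharpe ratio is very large.

\begin{corollary}\label{collapse}
There is an absolute constant $\kappa_0>0$ with the following property. Suppose that $\kappa/\Theta\le\kappa_0$, $\delta\ge1$ and $0<\rho_*\le\frac{\kappa}{2\Theta}e^{\Theta^2T/2}$. Then there is a market as in Example \ref{fee} with
\[
\rho_\mu=\rho_*,\qquad \rho\le2\rho_*/\delta^2 .
\]
For the largest admissible $\rho_*$, this gives $\rho\le\Theta/\kappa$.
\end{corollary}

\pf
Take $\beta=1/10$ in the proof of Theorem \ref{lower}. If $\kappa_0$ is small, then $\Gamma\le5/4$, and $\delta\ge1$ forces $T-2\beta>\tau_0$. At $\tau=T-2\beta$ we have
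\[
w_*-1\ge\tfrac12w_*\ge\tfrac12k^2e^\tau=\tfrac12e^{-3\beta}\kappa^2e^T>\rho_*^2,\qquad R\ge k^4e^\tau=e^{-4\beta}\delta^4 .
\]
Start the construction from $w=1+\rho_*^2$, with a $W^1$-toss which sends $w$ either to $w_*$, followed by (b), or to $1$, followed by (d). The first outcome has probability $p=\rho_*^2/(w_*-1)$. During this toss, let $e^U$ be the martingale with final values $\Gamma g_*$ and $1$, respectively. As before, $\rho_\mu=\rho_*$ and $1+\rho^2\le e^{U_0}$. Therefore
\[
\rho^2\le p\,\Gamma g_*\le\frac{2\Gamma\rho_*^2}R\le\frac{4\rho_*^2}{\delta^4}.
\]
\eof

\begin{remark}
Fix $\Theta$ and a small $\kappa$, and let $T\to\infty$. By \eqref{apriori}, $\rho_\mu\le e^{\Theta^2T/2}$ in every market. In Corollary \ref{collapse} the frictionless Sharpe ratio comes within a constant factor of this ceiling, while $\rho$ stays bounded. By Theorem \ref{complete}, this is impossible in complete markets when $\kappa<(\sqrt2-1)\Theta$. The corollary also gives markets with $\rho_\mu=1$ and $\rho=O(e^{-\Theta^2T/2})$, the constant depending on $\kappa/\Theta$.
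\end{remark}

\begin{remark}
Our upper bounds for $Y_0^\mu-Y_0^v$ use only $|\theta^\mu|\le\Theta$ and $|\theta^v-\theta^\mu|\le\kappa$, and each example exhibits a particular $v$. So Theorems \ref{complete} and \ref{main} also describe the worst effect of a uniformly small error in the market price of risk on the classical linear problem.
\end{remark}

\section{Concluding remarks}

We have measured how close the non-linear market of \cite{JJS} must be to its frictionless counterpart. In complete markets the loss is at most $2(1+\sqrt2)\kappa\Theta T$, and this constant cannot be lowered. Once incomplete markets are allowed, a small friction is uniformly negligible exactly when it is small compared with $\Theta e^{-\Theta^2T/4}$. Under Assumptions \ref{a1} and \ref{a2}, therefore, no bound of the form $\kappa/\Theta$ times a polynomial in $\Theta^2T$ can hold. Our estimates are sharp only for large $\Theta^2T$, and the extremal markets depend on $\kappa$ and $T$.

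Several questions remain. (1) What are the exact values of $\Lo$ and $\Lo_c$ for moderate $\Theta^2T$? (2) The market of Section 6 releases news very quickly. Which restrictions on the speed of the factors restore a polynomial bound? (3) What is the critical size of the friction when prices can jump?

\begin{thebibliography}{99}

\bibitem{BS} Backhoff J, Silva F (2017) \emph{Sensitivity results in stochastic optimal control: a Lagrangian perspective}. ESAIM Control Optim. Calc. Var. 23(1): 39-70.

\bibitem{CK} \v{C}ern\'y A, Kallsen J (2007) \emph{On the structure of general mean-variance hedging strategies}. Ann. Probab. 35(4): 1479-1531.

\bibitem{HM} He H, Modest D (1995) \emph{Market frictions and consumption-based asset pricing}. J. Polit. Econ. 103(1): 94-117.

\bibitem{HIM} Hu Y, Imkeller P, M\"uller M (2005) \emph{Utility maximization in incomplete markets}. Ann. Appl. Probab. 15(3): 1691-1712.

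\bibitem{HZ} Hu Y, Zhou X (2005) \emph{Constrained stochastic LQ control with random coefficients, and application to portfolio selection}. SIAM J. Control Optim. 44(2): 444-466.

\bibitem{JJS} Ji S, Jin H, Shi X (2024) \emph{Mean-variance portfolio selection with non-linear wealth dynamics and random coefficients}. ESAIM Control Optim. Calc. Var. 30: 45. arXiv:1705.06141.

\bibitem{JS} Ji S, Shi X (2017) \emph{Explicit solutions for continuous time mean-variance portfolio selection with nonlinear wealth equations}. Systems Control Lett. 104: 1-4.

\bibitem{JK} Jouini E, Kallal H (1995) \emph{Arbitrage in securities markets with short-sales constraints}. Math. Finance 5(3): 197-232.

\bibitem{Ka} Kazamaki N (1994) \emph{Continuous exponential martingales and BMO}. Lecture Notes in Mathematics 1579, Springer.

\bibitem{Ko} Kobylanski M (2000) \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}. Ann. Probab. 28(2): 558-602.

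\bibitem{LMZ} Larsen K, Mostovyi O, \v{Z}itkovi\'c G (2018) \emph{An expansion in the model space in the context of utility maximization}. Finance Stoch. 22(2): 297-326.

\bibitem{LZ} Larsen K, \v{Z}itkovi\'c G (2007) \emph{Stability of utility-maximization in incomplete markets}. Stochastic Process. Appl. 117(11): 1642-1662.

\bibitem{Lim} Lim A (2004) \emph{Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market}. Math. Oper. Res. 29(1): 132-161.

\bibitem{Lu} Luttmer E (1996) \emph{Asset pricing in economies with frictions}. Econometrica 64(6): 1439-1467.

\bibitem{Ma} Markowitz H (1952) \emph{Portfolio selection}. J. Finance 7: 77-91.

\bibitem{MW} Mocha M, Westray N (2013) \emph{The stability of the constrained utility maximization problem: a BSDE approach}. SIAM J. Financial Math. 4(1): 117-150.

\bibitem{MS} Mostovyi O, S\^irbu M (2019) \emph{Sensitivity analysis of the utility maximisation problem with respect to model perturbations}. Finance Stoch. 23(3): 595-640.

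\bibitem{NTV} Nazarov F, Treil S, Volberg A (2001) \emph{Bellman function in stochastic control and harmonic analysis}. Oper. Theory Adv. Appl. 129: 393-423.

\bibitem{ZL} Zhou X, Li D (2000) \emph{Continuous-time mean-variance portfolio selection: a stochastic LQ framework}. Appl. Math. Optim. 42(1): 19-33.

\end{thebibliography}
\end{document}
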